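# Optimal Regret–Violation Trade-offs for Structured Wireless Link Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless transmitter must learn which of $K$ data rates to use while keeping its packet success probability above a target. Saxena et al. (2019) bounded the regret and constraint violation of Thompson sampling for this problem. They suggested that two physical properties could bring further gains: success probabilities are monotone in the rate, and throughput is unimodal. We determine how large these gains can be, for any algorithm. For evenly spaced rates, we find up to constant factors the pairs of regret $R$ and violation $V$ that are attainable in $T$ transmissions. On monotone channels, the least violation at an attainable regret $R$ is $\Theta\big(\sqrt{KT\log(1+T/(KR))}\big)$, and unimodality does not lower it. For fine rate tables, the boundary of the attainable region is $R\min(R,V)^2\asymp T^2$. If the throughput-maximizing rate is also known, the boundary moves only to $RV\min(R,V)\asymp T^2$, although the unconstrained problem is then trivial. For general rate tables, our bounds match up to an iterated logarithm, and an example shows that this factor cannot be removed from the upper bound.

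## 1. Introduction

A wireless link offers a table of data rates, and the transmitter learns their reliability from packet acknowledgements. Fast rates carry more data but fail more often, and the resulting retransmissions add latency. Saxena et al. (2019) model this conflict as a multi-armed bandit (MAB) with a lower limit on the average packet success probability. For their algorithm, Con-TS, they announce prior-independent bounds of $O(\sqrt{KT\log K})$ on regret and $O(\sqrt{KT})$ on violation.

These bounds treat the rates as unrelated. On a physical channel, the success probability falls as the rate grows, and the throughput rises to a single peak. Without a latency constraint, unimodality makes the asymptotic regret independent of the number of rates (Combes et al., 2014). Saxena et al. leave the use of both properties under the constraint to future work.

In this paper, we show how far such extensions can go. The obstacle is that the optimal constrained policy mixes two rates, which need not be adjacent. They maximize the product of the success probability and $r+\lambda$, where $r$ is the rate and $\lambda$ is a Lagrange multiplier. This product can be flat across the whole table even when success strictly decreases and throughput strictly increases. A small improvement can then hide at any rate.

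**Our Contributions:**

(i) We prove lower bounds for unstructured channels, monotone channels, monotone unimodal channels, and channels with a known peak. On fine tables, the trade-off is polynomial. Even with a known peak, violation $T^{0.6}$ forces regret $\Omega(T^{0.8})$, and regret $O(\sqrt T)$ forces linear violation.

(ii) We give an algorithm that meets these lower bounds up to constants on evenly spaced tables. It uses nested subsets of the table, with higher confidence levels on the coarser subsets.

(iii) We express the difficulty of a general table through its packing numbers, up to an iterated logarithm. We also construct tables on which that factor is necessary.

## 2. Related Work

Con-TS was introduced by Saxena et al. (2019), and an instance-dependent analysis followed in Saxena et al. (2020). Neither analysis uses the order of the rates. Structured rate selection has mainly been studied without a latency constraint, using unimodality (Combes et al., 2014; Paladino et al., 2017) or monotonicity (Gupta et al., 2019). Wijewardena et al. (2025) discretize a continuum of rates to stabilize a queue.

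For unstructured constrained bandits, optimistic linear programs give $\widetilde O(\sqrt{KT})$ regret and violation (Agrawal and Devanur, 2014). Our algorithm follows that template. It also borrows discretization from dynamic pricing (Kleinberg and Leighton, 2003; Badanidiyuru et al., 2013), and it avoids a union bound over time in the manner of MOSS (Audibert and Bubeck, 2009). The new ingredient is the allocation of confidence across scales, which makes the logarithmic factors tight.

Three lower bounds are closest to ours. Kleinberg and Leighton (2003) hide a bump in a flat revenue curve to prove $\Omega(T^{2/3})$ regret for pricing. G. Aggarwal et al. (2024) prove the same rate for value-maximizing bidding under a budget, where the difficulty comes from the constraint. Our construction builds on these, and they correspond to the single point $R=V=T^{2/3}$ of our boundaries. We obtain the whole boundary by letting the multiplier vary with the target pair $(R,V)$. Third, V. Aggarwal (2026) uses two instances to prove $V=\Omega(\sqrt{T\log(T/R)})$ for online convex optimization with noisy constraints. For constant $K$, our logarithmic factor is the bandit counterpart of that result. Our contribution there is the joint dependence on the regret, the table and the channel structure.

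A tight polynomial trade-off between regret and violation is also known in bilateral trade (Lunghi et al., 2025), with different feedback and different exponents. We are not aware of an earlier characterization for monotone or unimodal constrained bandits.

## 3. Model and Objectives

### 3.1 Wireless Link Model

The rates are $0<r_1<\dots<r_K=1$, with $K\ge3$, and the success target is $\tau\in(0,1)$. A *channel* is a vector $\mu\in[0,1]^K$ of success probabilities. Its throughputs are $\theta_k=r_k\mu_k$.

In interval $t$, a policy computes a probability vector $p(t)$ from its past observations and private randomness. It draws $k(t)\sim p(t)$ and observes an independent Bernoulli variable with mean $\mu_{k(t)}$.

Fix $d>0$ such that $r_1\ge d$ and some rate is at distance at least $d$ from both $r_1$ and $r_K$. For example, $d=1/6$ works for every evenly spaced table from $1/2$ to $1$. Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $\tau$ and $d$. Unnumbered constants may change between occurrences.

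### 3.2 Optimal Rate Selection

A channel is *feasible* if $\max_k\mu_k\ge\tau$. The best stationary policy then has throughput

$$\theta^*=\max\{\langle p,\theta\rangle:\ p\text{ a probability vector},\ \langle p,\mu\rangle\ge\tau\}.$$

Some maximizer of this linear program (LP) uses at most two rates. With $\bar p=\frac1T\sum_{t\le T}p(t)$, the regret and violation of Saxena et al. (2019) are

$$\mathcal R(T)=T\,\mathbb E\big[\theta^*-\langle\bar p,\theta\rangle\big]_+,\qquad \mathcal V(T)=T\,\mathbb E\big[\tau-\langle\bar p,\mu\rangle\big]_+ .\tag{1}$$

The positive parts are taken inside the expectations. A policy *attains* $(\rho,v)$ on a set of channels if $\mathcal R(T)\le\rho T$ and $\mathcal V(T)\le vT$ on each of them. We write $R=\rho T$ and $V=vT$.

We also use two variants of (1). The *signed* metrics omit the positive parts, so they are smaller. The *per-interval* metrics take a positive part in every interval before summing, so they are larger.

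### 3.3 Structural Properties

We compare four classes, $\mathcal F\supset\mathcal M\supset\mathcal U\supset\mathcal P$.

**No structure:** $\mathcal F$ contains all feasible channels.

**Monotonicity:** $\mathcal M$ contains the feasible channels with $\mu_1\ge\dots\ge\mu_K$.

**Unimodality:** $\mathcal U$ contains the channels in $\mathcal M$ whose throughput is nondecreasing up to some rate and nonincreasing after it.

**Known peak:** $\mathcal P$ contains the channels in $\mathcal M$ with $\theta_1\le\dots\le\theta_K$. This is what remains when the peak is known and the rates above it, which are dominated, are discarded. Without the constraint, there is nothing to learn on $\mathcal P$.

## 4. Multi-Scale Constrained UCB

### 4.1 Algorithm

We first define an upper confidence bound (UCB) with tolerance $\eta\in(0,1]$ and confidence level $\ell\ge1$. Suppose a rate has been used $m$ times, with empirical success probability $\hat\mu_m$. Its $(\eta,\ell)$-index is $I_0=1$ if $m=0$, and otherwise

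$$I_m=\hat\mu_m+2^{i(m)}\eta,\qquad i(m)=\min\{i\in\mathbb Z_{\ge0}:\ m\ge 3^{-i}\ell/\eta^2\}.$$

Given $\rho,v\in(0,1]$, let $J=\lfloor\log_2(1/\rho)\rfloor$ and $w_j=2^j\rho$. To *thin a set of rates upward at spacing $w$*, keep its lowest rate, and then repeatedly keep the next rate that is at least $w$ above the last one kept. Thinning downward is the mirror operation, starting from the highest rate.

The algorithm uses sets $S_0\supseteq\dots\supseteq S_J$ and a threshold $\tau'$, chosen according to the class.

- For $\mathcal F$, every $S_j$ is the full table, and $\tau'=\tau$.
- For $\mathcal M$ and $\mathcal U$, let $S_{-1}$ be the full table and $\tau'=\tau$. Obtain $S_j$ by thinning $S_{j-1}$ upward at spacing $w_j$.
- For $\mathcal P$, obtain $S_{-1}$ by thinning the table downward at spacing $v$, and let $\tau'=\tau-v/d$. Then construct $S_0,\dots,S_J$ as for $\mathcal M$.

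**Algorithm 1 (MS-UCB).** For $k\in S_0$, let $\ell_k$ be the number of sets among $S_0,\dots,S_J$ that contain $k$. In each interval $t$:

1. For each $k\in S_0$, compute its $(v,\ell_k)$-index $U_k(t)$ and its $(\rho,1)$-index $W_k(t)$.
2. Choose a probability vector $p(t)$ on $S_0$ that solves
$$\text{maximize }\sum_kp_kr_kW_k(t)\quad\text{subject to}\quad\sum_kp_kU_k(t)\ge\min\{\tau',\max_kU_k(t)\}.\tag{2}$$
3. Transmit with $k(t)\sim p(t)$ and record the outcome.

If a rate is wrongly judged too unreliable, a slightly lower rate from a coarser set can replace it. Each coarser set doubles the possible loss in throughput, but it divides the bound on the probability of a further error by four.

### 4.2 Computational Complexity

The sets are computed once. Like Con-TS, the algorithm then solves one LP per interval, with at most $K$ variables and one constraint besides the simplex.

## 5. Theoretical Analysis

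### 5.1 Preliminaries

The *packing number* $n(w)$ is the largest number of table rates with pairwise distances at least $w$. Keeping every $\lceil s\rceil$-th point of a packing shows that

$$n(sw)\le n(w)\le\lceil s\rceil\,n(sw)\qquad(s\ge1).\tag{3}$$

Define

$$H(\rho)=\max_{0\le j\le J}(j+1)\,n(w_j),\qquad \overline H(\rho)=\sum_{j=0}^Jn(w_j).$$

Since $n$ is nonincreasing and $n(w_j)\le H(\rho)/(j+1)$,

$$H(\rho)\le\overline H(\rho)\le\big(1+\log(J+1)\big)H(\rho).\tag{4}$$

We use the following standard change of measure, in which $\mathrm{kl}$ is the Bernoulli relative entropy.

**Lemma 1** (see Garivier et al., 2019). *Let $\mathbb P,\mathbb P'$ be the laws of the history, including private randomness, of one policy on channels $\mu,\mu'$. For every event $B$,*

$$\mathrm{KL}(\mathbb P\|\mathbb P')=T\sum_k\mathbb E[\bar p_k]\,\mathrm{kl}(\mu_k,\mu'_k)\ \ge\ \mathrm{kl}\big(\mathbb P(B),\mathbb P'(B)\big)\ \ge\ \mathbb P(B)\log\frac{\mathbb P(B)}{e\,\mathbb P'(B)}.$$

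The last step follows from $(1-a)\log(1-a)\ge-a$. We also use $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

The next two lemmas are proved in Sections 8.1 and 8.3.

**Lemma 2.** *There are constants $c_1\le1$ and $C_1\ge e$ with the following property. Let $0<w\le d$, $\lambda\ge0$ and $C_1\max\{\rho,\lambda v\}\le h\le c_1$. Then there is a family of $n(w)+1$ channels, each with $\mu_1\ge\tau+c/(1+\lambda)$, on which attaining $(\rho,v)$ requires*

$$T\ge c\,n(w)\,\frac{(1+\lambda)^2}{h^2}\,\log\frac h\rho .$$

*For the signed metrics, the same bound holds without the logarithm. The family lies in $\mathcal U$ if $\lambda=0$ and $h\le c_1w$. It lies in $\mathcal P$ if $h\le c_1w\min\{1,\lambda\}$.*

**Lemma 3.** *Let $I_m$ be the $(\eta,\ell)$-index of an i.i.d. Bernoulli sequence with mean $\mu$, and let $\xi=\sup_m[\mu-I_m]_+$. There is an absolute constant $C_0$ such that, for all $z\ge0$,*

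$$\mathbb P(\xi>z\eta)\le\frac{C_0e^{-2\ell}}{1+z^2},\qquad \mathbb E\sum_{m\ge0}[I_m-\mu-2\eta]_+\le\frac{8\ell}{\eta}.$$

### 5.2 Finite-Time Bounds

We state the results in terms of the horizon needed to attain $(\rho,v)$. For $G>0$, define $\Phi_{\mathcal C}(G)$ by the following table.

| Class $\mathcal C$ | $\Phi_{\mathcal C}(G)$ |
|---|---|
| $\mathcal F$ | $K\log(1/\rho)/v^2+K/\rho^2$ |
| $\mathcal M$ or $\mathcal U$ | $G/v^2+n(\rho)/\rho^2$ |
| $\mathcal P$ | $G/v^2+n(\max\{\rho,v\})/\rho^2$ |

From now on, $0<\rho,v\le c_0$, where $c_0=dc_1/C_1$.

**Theorem 4 (Lower bound).** *If a policy attains $(\rho,v)$ on $\mathcal C$ at horizon $T$, then $T\ge c\,\Phi_{\mathcal C}(H(\rho))$. Moreover, the bounds*

$$T\ge c\,\frac{n(\max\{\rho,v\})}{\min\{\rho,v\}^2}\ \text{ on }\mathcal P,\qquad T\ge c\,\frac{n(\rho)}{\rho^2}\ \text{ on }\mathcal U\tag{5}$$

*hold even for the signed metrics, and even if the policy is promised that $\mu_1\ge\tau+c\min\{1,v/\rho\}$.*

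*Sketch of the proof:* On the channel $\mu(r)\propto1/(r+\lambda)$, all rates have the same Lagrangian value. We add a bump of height $h$ and width $w$ to that value. A policy that misses the bump must accept regret of order $h$ or violation of order $h/\lambda$ per interval. Monotonicity permits $h$ of order $w$, and increasing throughput permits $h$ of order $\lambda w$. These two limits produce the two branches of the trade-off. The full proof is in Section 8.2.

**Theorem 5 (Upper bound).** *If $T\ge C\,\Phi_{\mathcal C}(\overline H(\rho))$, then MS-UCB, run with a suitable constant multiple of $(\rho,v)$, attains $(\rho,v)$ on $\mathcal C$. This holds even for the per-interval metrics.*

*Sketch of the proof:* Rounding the optimal mixture to $S_j$ loses $O(2^j\rho)$ in throughput. The rounded mixture stays feasible in (2) except with probability $O(4^{-j})$, so the expected loss is $O(\rho)$. The violation caused by optimism is governed by $\sum_k\ell_k=\sum_j|S_j|$. The full proof is in Section 8.4.

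**Bayesian form.** Theorem 4 also limits prior-independent Bayesian guarantees. Its proof uses finitely many channels. On these channels, the vectors of normalized risks $\mathcal R/(\rho T)$ and $\mathcal V/(vT)$ form a convex set, because policies can be mixed. If $T$ is below the bound, this set contains no vector with all coordinates less than one. A separating hyperplane gives nonnegative weights, summing to one, under which every policy has weighted risk at least one. Give each channel the sum of its two weights. Under this prior, the Bayesian metrics of every policy satisfy $\mathcal R/(\rho T)+\mathcal V/(vT)\ge1$.

## 6. Results for Specific Rate Tables

**Evenly spaced rates.** Here $n(w)\asymp\min\{K,1/w\}$ for $w\le1$. Thus $n(w_j)$ is of order $K$ while $w_j\le1/K$, and it decays geometrically afterwards. It follows that

$$H(\rho)\asymp\overline H(\rho)\asymp K\log\Big(1+\frac1{K\rho}\Big),$$

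so Theorems 4 and 5 match up to constants. The same is true whenever all gaps between adjacent rates are within a fixed factor of each other. Substitution gives two corollaries.

**Corollary 6.** *Let the rates be evenly spaced, and let $C\min\{\sqrt{KT},T^{2/3}\}\le R\le c_0T$. On each of $\mathcal M$, $\mathcal U$ and $\mathcal P$, the least worst-case violation among policies with worst-case regret at most $R$ is*

$$\Theta\Big(\sqrt{KT\log\big(1+T/(KR)\big)}\Big).$$

*On $\mathcal F$, for $C\sqrt{KT}\le R\le c_0T$, it is $\Theta\big(\sqrt{KT\log(T/R)}\big)$.*

At regret of order $\sqrt{KT}$, structure therefore saves only a constant factor when $K\le T^{1/3-\varepsilon}$ for a fixed $\varepsilon>0$.

In particular, no algorithm has regret $O(\sqrt{KT\log K})$ and violation $O(\sqrt{KT})$ uniformly over channels or priors, even on $\mathcal P$. This is the pair stated in the abstract of Saxena et al. (2019). Their violation theorem contains an additional $O(K^2\sqrt T\log T)$ term, which our bound does not contradict.

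**Corollary 7.** *Let there be $K\ge\sqrt T$ evenly spaced rates, and let $\sqrt T\le R,V\le c_0T$. Set*

$$\Psi=R\min(R,V)^2\ \text{ on }\mathcal M\text{ and }\mathcal U,\qquad \Psi=RV\min(R,V)\ \text{ on }\mathcal P.$$

*Regret $R$ and violation $V$ are jointly attainable if $\Psi\ge CT^2$, and they are not if $\Psi<cT^2$. This holds for (1), for the signed metrics and for the per-interval metrics.*

For $V=T^\gamma$, the optimal regret has the following order.

| | $1/2<\gamma\le2/3$ | $2/3\le\gamma<1$ |
|---|---|---|
| Monotone, with or without unimodality | $T^{2-2\gamma}$ | $T^{2/3}$ |
| Known peak | $T^{2-2\gamma}$ | $T^{1-\gamma/2}$ |

**Unevenly spaced rates.** By (4), our two bounds on the horizon differ by at most $O(\log\log(1/\rho))$ on any table. Some tables do require this factor.

**Theorem 8.** *For every sufficiently small $\rho$, there is a table with $d=1/3$ and $H(\rho)\asymp\log(1/\rho)$ with the following property. For every $v\le\rho$, the least horizon at which $(\rho,v)$ is attainable on $\mathcal M$, $\mathcal U$ or $\mathcal P$ is*

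$$\Theta\big(H(\rho)\log\log(1/\rho)/v^2\big).$$

*Sketch of the proof:* The gaps grow rapidly from the top of the table downward. Testing a low rate gives information about all higher rates, but it causes too much regret if one of them meets the target. The policy must therefore rule out the rates one at a time, and the costs add. The full proof is in Section 8.5.

## 7. Conclusions and Future Work

We have determined the worst-case value of monotonicity and unimodality in latency-constrained rate selection. Monotonicity replaces the number of rates by a packing number at the scale of the permitted regret. Unimodality adds nothing further. Knowing the peak helps only when the permitted violation exceeds the permitted regret.

The exact order for every uneven table remains open within the factor in (4). Our constants are not optimized, so the results describe scaling and give no numerical prediction for a small WiFi table. The hard channels also depend on the horizon. Structure may still bring large gains on a fixed channel or under a particular prior.

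## References

- Aggarwal, G., Fikioris, G., and Zhao, M. No-regret algorithms in non-truthful auctions with budget and ROI constraints. arXiv:2404.09832, 2024.
- Aggarwal, V. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.
- Agrawal, S. and Devanur, N. R. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Badanidiyuru, A., Kleinberg, R., and Slivkins, A. Bandits with knapsacks. *FOCS*, 2013.
- Combes, R., Proutiere, A., Yun, D., Ok, J., and Yi, Y. Optimal rate sampling in 802.11 systems. *INFOCOM*, 2014.
- Garivier, A., Ménard, P., and Stoltz, G. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- Gupta, H., Eryilmaz, A., and Srikant, R. Link rate selection using constrained Thompson sampling. *INFOCOM*, 2019.
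- Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*, 2003.
- Lunghi, A., Castiglioni, M., and Marchesi, A. Better regret rates in bilateral trade via sublinear budget violation. arXiv:2507.11419, 2025.
- Paladino, S., Trovò, F., Restelli, M., and Gatti, N. Unimodal Thompson sampling for graph-structured arms. *AAAI*, 2017.
- Saxena, V., Gonzalez, J. E., Stoica, I., Tullberg, H., and Jaldén, J. Constrained Thompson sampling for wireless link optimization. arXiv:1902.11102, 2019.
- Saxena, V., Gonzalez, J. E., and Jaldén, J. Thompson sampling for linearly constrained bandits. *AISTATS*, 2020.
- Wijewardena, M., Asgari, K., and Neely, M. J. Bandit-based rate adaptation for a single-server queue. arXiv:2512.12016, 2025.

## 8. Appendices

### 8.1 Proof of Lemma 2

Set

$$\kappa=\frac{d(1-\tau)}2,\quad g=\tau\kappa,\quad \beta=\frac{gd}4,\quad\alpha=\frac{\beta^2}{12},\quad c_1=\frac{\beta gd}2,\quad C_1=\frac8{\alpha^4}.$$

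**The channels.** Let $n=n(w)$. Since $w\le d$, we have $n\ge3$. Choose table rates $s_1<\dots<s_n$ with pairwise distances at least $w$. Moving the extreme points outward, we may assume that $s_1=r_1$ and $s_n=1$.

Let $\bar r=r_1+\kappa$, $\phi_0=0$, and $\phi_i(r)=[1-2|r-s_i|/w]_+$ for $1\le i\le n$. The sets $\{\phi_i>0\}$ are disjoint. For $0\le i\le n$, channel $i$ is the restriction to the table of

$$\mu^i(r)=\frac{\tau(\bar r+\lambda)+h\phi_i(r)}{r+\lambda},\qquad r\in[r_1,1].$$

Write $\theta^i(r)=r\mu^i(r)$, and let $\theta_i^*$ be the LP value of channel $i$. We have

$$\tau d\le\mu^i(r)\le\tau\Big(1+\frac\kappa d\Big)+\frac hd\le\frac{3+\tau}4.\tag{6}$$

Define the rescaled excess success probability

$$y^i(r)=(1+\lambda)(\mu^i(r)-\tau)=\frac{1+\lambda}{r+\lambda}\big(\tau(\bar r-r)+h\phi_i(r)\big).$$

The fraction lies in $[1,1/d]$. Also $1-\bar r\ge d$, $\tau d\ge2g$ and $h\le g$. Hence

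$$y^i(r_1)\ge g,\qquad y^i(1)\le-g,\qquad |y^i(r)|\le2/d.\tag{7}$$

The first inequality gives feasibility and the stated bound on $\mu_1$.

**Structure.** Away from the corners of $\phi_i$,

$$(\log\mu^i)'=f-\frac1{r+\lambda},\qquad(\log\theta^i)'=f+\frac{\lambda}{r(r+\lambda)},\qquad f=\frac{h\phi_i'}{\tau(\bar r+\lambda)+h\phi_i}.$$

Since $c_1\le\tau d/4$,

$$|f|\le\frac{2h}{w\tau d(1+\lambda)}\le\frac{h}{2c_1w(1+\lambda)}.$$

Thus $\mu^i$ is strictly decreasing if $h\le c_1w$, and $\theta^i$ is strictly increasing if $h\le c_1\lambda w$. If $\lambda=0$, then $\theta^i=\tau\bar r+h\phi_i$ is unimodal. This proves the claims about $\mathcal U$ and $\mathcal P$.

**The value of a bump.** Every probability vector $p$ satisfies

$$\langle p,\theta^i\rangle+\lambda\big(\langle p,\mu^i\rangle-\tau\big)=\tau\bar r+h\langle p,\phi_i\rangle.\tag{8}$$

For $i\ge1$, mix $s_i$ with the rate $1$ if $y^i(s_i)\ge0$, and with $r_1$ otherwise. Choose the weights so that the success probability on channel $i$ is exactly $\tau$. Let $q_i$ be the weight on $s_i$. By (7) and (8),

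$$q_i\ge\frac{g}{4/d}=\beta,\qquad\theta_i^*\ge\tau\bar r+hq_i.$$

Put $a=y^0(r_1)$ and $b=-y^0(1)$. Then $q_1\ge b/(a+b+h/d)$ and $q_n\ge a/(a+b)$. Therefore $q_1+q_n\ge1-h/(dg)\ge1-\beta/2$. Since $n\ge3$,

$$Q:=\sum_{i=1}^nq_i\ge1+\beta\Big(n-\frac52\Big)\ge1+\frac{\beta n}6.\tag{9}$$

**A neglected bump.** Fix a policy. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation on channel $i$. Define the following functions of the history:

$$A_i=\sum_{k:\,\phi_i(r_k)>0}\bar p_k,\qquad X_i=\theta_i^*-\langle\bar p,\theta^i\rangle,\qquad Y_i=\tau-\langle\bar p,\mu^i\rangle.$$

By (8) and $\mu^i\ge\mu^0$, every history satisfies

$$X_i+\lambda Y_i\ge h(q_i-A_i),\qquad Y_i\le Y_0\qquad(i\ge1).\tag{10}$$

Since $\sum_iA_i\le1$, some $i\ge1$ has $\mathbb E_0A_i\le q_i/Q$. Fix this $i$. By (9),

$$\mathbb E_0A_i\le\frac6{\beta n},\qquad q_i-\mathbb E_0A_i\ge\beta\Big(1-\frac1{1+\beta/2}\Big)\ge4\alpha.\tag{11}$$

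Channels $0$ and $i$ differ only where $\phi_i>0$, and there by at most $h/(d(1+\lambda))$. Lemma 1, (6) and (11) give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{CTh^2}{n(1+\lambda)^2}.\tag{12}$$

**The metrics in (1).** Suppose the policy attains $(\rho,v)$ on the family. By Markov's inequality,

$$\mathbb P_0(A_i\ge q_i-2\alpha)\le\frac{q_i-4\alpha}{q_i-2\alpha}\le1-2\alpha,\qquad \mathbb P_0(\lambda Y_0>\alpha h)\le\frac{\lambda v}{\alpha h}\le\alpha.$$

So the event $B=\{A_i<q_i-2\alpha,\ \lambda Y_0\le\alpha h\}$ has $\mathbb P_0(B)\ge\alpha$. On $B$, (10) gives $X_i\ge\alpha h$. Hence $\mathbb P_i(B)\le\rho/(\alpha h)$. By Lemma 1 and $h/\rho\ge8/\alpha^4$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge\alpha\log\frac{\alpha^2h}{e\rho}\ge\frac\alpha2\log\frac h\rho.$$

Comparison with (12) proves the bound.

**The signed metrics.** Suppose only that $\mathbb E_iX_i\le\rho$ and $\mathbb E_iY_i\le v$. Then (10) gives $\mathbb E_iA_i\ge q_i-2/C_1\ge q_i-2\alpha$. By (11), $\mathbb E_iA_i-\mathbb E_0A_i\ge2\alpha$. Since $A_i\in[0,1]$, Pinsker's inequality yields $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge8\alpha^2$. Comparison with (12) completes the proof. ∎

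### 8.2 Proof of the Lower Bound

Let $C_2=C_1/c_1$ and $w_*=C_2\max\{\rho,v\}$. The choice of $c_0$ ensures that $w_*\le d$.

**Known peak.** Apply Lemma 2 with $w=w_*$, $h=C_1\rho$ and $\lambda=\rho/v$. Then $h=c_1w\min\{1,\lambda\}$, so the family lies in $\mathcal P$, and

$$T\ge c\,n(w_*)\Big(\frac1\rho+\frac1v\Big)^2.\tag{13}$$

This also holds for the signed metrics, and the channels have $\mu_1-\tau\ge c\min\{1,v/\rho\}$. By (3), it gives the first bound in (5), and hence the second term of $\Phi_{\mathcal P}$.

For the first term, we show that $T\ge c(j+1)n(w_j)/v^2$ for each $0\le j\le J$.

Suppose first that $w_j<w_*$. Then (3) and $j+1\le2^j=w_j/\rho$ give

$$\frac{(j+1)n(w_j)}{v^2}\le\frac{2w_*\,n(w_*)}{\rho v^2}\le\frac{2C_2\,n(w_*)}{\min\{\rho,v\}^2},$$

so (13) suffices.

Suppose next that $w_j\ge w_*$. Apply Lemma 2 with $w=\min\{w_j,d\}$, $h=c_1w$ and $\lambda=h/(C_1v)$. Since $w\ge w_*$, we have $h\ge C_1\rho$ and $\lambda\ge1$. The family therefore lies in $\mathcal P$, and

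$$T\ge c\,\frac{n(w_j)}{v^2}\log\frac h\rho.$$

Finally, $h/\rho\ge\max\{e,c_1d\,2^j\}$, so $\log(h/\rho)\ge c(j+1)$.

**Monotone and unimodal channels.** Both classes contain $\mathcal P$, so $T\ge cH(\rho)/v^2$. Lemma 2 with $w=C_2\rho$, $h=C_1\rho$ and $\lambda=0$ gives a family in $\mathcal U$ with $\mu_1\ge\tau+c$. By (3), this family forces $T\ge c\,n(\rho)/\rho^2$, also for the signed metrics.

**Unstructured channels.** Take $w\le d$ smaller than every gap, so that $n(w)=K$. The choice $(h,\lambda)=(C_1\rho,0)$ gives $T\ge cK/\rho^2$. The choice $(h,\lambda)=(c_1,c_1/(C_1v))$ gives $T\ge cK\log(c_1/\rho)/v^2$. Since $c_1/\rho\ge e$, this logarithm is at least $c\log(1/\rho)$. ∎

### 8.3 Proof of Lemma 3

For $x>0$, Hoeffding's lemma shows that $\exp\{4xm(\mu-\hat\mu_m)-2x^2m\}$ is a nonnegative supermartingale starting at one. The maximal inequality gives, for every real $M>0$,

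$$\mathbb P(\exists m\ge M:\ \mu-\hat\mu_m\ge x)\le e^{-2Mx^2}.$$

If $\xi>z\eta$, then $\mu-\hat\mu_m\ge(2^i+z)\eta$ for some $i\ge0$ and some $m\ge3^{-i}\ell/\eta^2$. Hence

$$\mathbb P(\xi>z\eta)\le\sum_{i\ge0}e^{-2\ell(4/3)^i}e^{-z^23^{-i}}\le\frac{e^{-2\ell}}{1+z^2}\sum_{i\ge0}3^ie^{2-2(4/3)^i}.$$

The last series converges, and we take its sum as $C_0$.

For the second claim, the term $m=0$ is at most one. For $m\ge1$,

$$[I_m-\mu-2\eta]_+\le(2^{i(m)}-1)\eta+[\hat\mu_m-\mu-\eta]_+.$$

For each $i\ge1$, at most $3^{1-i}\ell/\eta^2$ values of $m$ have $i(m)=i$. The first terms on the right therefore sum to at most $6\ell/\eta$. By Hoeffding's inequality, the second terms have total expectation at most

$$\int_\eta^\infty\sum_{m\ge1}e^{-2mx^2}\,dx\le\int_\eta^\infty\frac{dx}{2x^2}=\frac1{2\eta}.$$

The three contributions sum to at most $8\ell/\eta$. ∎

### 8.4 Proof of the Upper Bound

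We first analyze MS-UCB with inputs $(\rho,v)$.

**Rounding.** For each $0\le j\le J$, there is a deterministic distribution $q^j$ on at most two rates of $S_j$ with

$$\langle q^j,\mu\rangle\ge\tau',\qquad\langle q^j,\theta\rangle\ge\theta^*-2w_j.\tag{14}$$

To construct it, start from an optimal mixture of at most two rates. On $\mathcal F$, this mixture already works.

On $\mathcal M$, round each of its rates down to $S_0$, then to $S_1$, and so on to $S_j$. Each rate falls by less than $w_0+\dots+w_j<2w_j$, and its success probability does not fall. This gives (14).

On $\mathcal P$, first round each rate $r_k$ up to the nearest $r_{k'}\in S_{-1}$, so that $r_{k'}-r_k<v$. Then $\theta_{k'}\ge\theta_k$, and hence $\mu_{k'}\ge\mu_kr_k/r_{k'}\ge\mu_k-v/d$. Now round down as before.

**Estimation errors.** Generate an infinite i.i.d. sequence of outcomes for each rate in advance. Let $\xi_k$ and $\zeta_k$ be the variable $\xi$ of Lemma 3 for the indices $U_k$ and $W_k$, respectively.

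We have $k(t)\sim p(t)$, and each rate is selected at most once at each value of its sample count. The second part of Lemma 3 therefore gives

$$\mathbb E\sum_{t,k}p_k(t)[U_k(t)-\mu_k]_+\le2vT+\frac8v\sum_{j=0}^J|S_j|,\tag{15}$$

$$\mathbb E\sum_{t,k}p_k(t)[W_k(t)-\mu_k]_+\le2\rho T+\frac{8|S_0|}\rho.\tag{16}$$

**Violation.** By (14), some fixed $k_0\in S_0$ has $\mu_{k_0}\ge\tau'$. The constraint in (2) then implies $\langle p(t),U(t)\rangle\ge\tau'-\xi_{k_0}$. Thus

$$[\tau-\langle p(t),\mu\rangle]_+\le\frac vd+\xi_{k_0}+\sum_kp_k(t)[U_k(t)-\mu_k]_+.$$

Integrating the tail bound of Lemma 3 gives $\mathbb E\xi_{k_0}\le C_0v$. Together with (15), this yields

$$\mathbb E\sum_t[\tau-\langle p(t),\mu\rangle]_+\le CvT+\frac8v\sum_{j=0}^J|S_j|.\tag{17}$$

**Regret.** Let $E_j$ be the event that $\xi_k=0$ and $\zeta_k\le w_j$ for each $k$ in the support of $q^j$. These rates have $\ell_k\ge j+1$, so Lemma 3 gives

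$$\mathbb P(E_j^c)\le2C_0\big(e^{-2(j+1)}+e^{-2}4^{-j}\big)\le C_04^{-j}.$$

On $E_j$, the vector $q^j$ is feasible in (2) in every interval, with objective value at least $\theta^*-3w_j$. Define

$$Z=\max_{t\le T}\Big[\theta^*-\sum_kp_k(t)r_kW_k(t)\Big]_+.$$

Then $\mathbb P(Z>3w_j)\le C_04^{-j}$ for $0\le j\le J$, and $Z\le1<2w_J$. Consequently,

$$\mathbb EZ\le3\rho+\sum_{j=0}^J6w_j\,C_04^{-j}\le(3+12C_0)\rho.$$

Since $r_k\le1$, combining this with (16) gives

$$\mathbb E\sum_t[\theta^*-\langle p(t),\theta\rangle]_+\le C\rho T+\frac{8|S_0|}\rho.\tag{18}$$

**Set sizes.** On $\mathcal F$, we have $|S_0|=K$ and $\sum_j|S_j|=K(J+1)$. In the other cases, $|S_j|\le n(w_j)$, so $\sum_j|S_j|\le\overline H(\rho)$. On $\mathcal P$, we also have $|S_0|\le n(v)$.

Finally, run the algorithm with inputs $(2^{-s}\rho,2^{-s}v)$, where $s$ is a fixed integer such that $2^s$ is at least twice the constants $C$ in (17) and (18). By (3), halving the inputs at most doubles each packing number, and

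$$\overline H(\rho/2)=n(\rho/2)+\overline H(\rho)\le3\overline H(\rho).$$

For $T\ge C\Phi_{\mathcal C}(\overline H(\rho))$, the right sides of (17) and (18) are therefore at most $vT$ and $\rho T$. ∎

### 8.5 Proof of Theorem 8

**The table.** Let $L=\log(1/\rho)$ be large, and let $m=\lfloor L^{1/3}\rfloor$. Use the rates $1-D_l$ for $0\le l\le m+1$, where

$$D_0=\tfrac23,\qquad D_1=\tfrac13,\qquad D_l=\rho e^{L/l}\quad(2\le l\le m),\qquad D_{m+1}=0.$$

In this proof, we index the rates by $l$. For large $L$, we have $D_{l-1}\ge2mD_l$ for $2\le l\le m$. Every gap is at least $D_m\ge\rho e^{m^2}$.

A packing at spacing $w_j$ contains at most one rate with $D_l<w_j$. Hence $n(w_j)\le3+L/(j\log2)$ for $j\ge1$, while $n(\rho)\le m+2$. Since also $H(\rho)\ge J+1$, we get $H(\rho)\asymp L$. For $v\le\rho$, Theorem 5 and (4) show that a horizon of order $L\log L/v^2$ suffices.

**The channels.** Let $\epsilon=8v$. For $l\in\{0,2,3,\dots,m\}$, channel $l$ has success probability $\tau$ at the rates indexed $0,\dots,l$, and $\tau-\epsilon$ at the others. For large $L$, every gap exceeds $\epsilon/\tau$, so these channels lie in $\mathcal P$.

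Suppose a policy attains $(\rho,v)$ on them. On channel $0$, the violation bound reads $\epsilon\,\mathbb E_0[1-\bar p_0]\le v$. Thus $\mathbb P_0(\bar p_0\ge1/2)\ge3/4$.

For $2\le l\le m$, define

$$M_l(t)=\sum_{u\le t}\sum_{l'<l}p_{l'}(u),\qquad B_l=\{M_l(T)\ge T/m\}.$$

Then $\mathbb P_0(B_l)\ge3/4$. On channel $l$, the LP value is at least $\tau(1-D_l)$. On the event $B_l$, the policy's average throughput on that channel is at most $\tau(1-D_{l-1}/m)\le\tau(1-2D_l)$. The regret bound therefore implies

$$\mathbb P_l(B_l)\le\frac\rho{\tau D_l}=\frac{e^{-L/l}}\tau.$$

**Adding the costs.** Fix $l$, and modify the policy as follows. As soon as it computes a vector $p(t)$ with $M_l(t)\ge T/m$, it discards that vector and uses the lowest rate in all remaining intervals. On every channel, this switch has the same probability as $B_l$ has under the original policy.

Channels $0$ and $l$ differ only at the rates indexed $1,\dots,l$. On channel $0$, the modified policy uses these rates at most $T/m+T\,\mathbb E_0\bar p_l$ times in expectation, where $\bar p_l$ refers to the original policy. Applying Lemma 1 to the switching event gives, for large $L$,

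$$C\epsilon^2T\Big(\frac1m+\mathbb E_0\bar p_l\Big)\ge\frac34\log\frac{3\tau e^{L/l}}{4e}\ge\frac L{2l}.$$

Sum over $2\le l\le m$ and use $\sum_l\bar p_l\le1$. This gives

$$2C\epsilon^2T\ge\frac L2\sum_{l=2}^m\frac1l,$$

and hence $T\ge cL\log L/v^2$. ∎
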